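# Estimating Segregation Bounds on Small Units: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

With units of size $K$, the usual segregation indices are only partially identified. D'Haultfœuille and Rathelot showed that their sharp bounds can be estimated at the root-$n$ rate at a fixed, sufficiently regular distribution. We determine the best rate that holds uniformly, when $n$ units of common size $K$ are observed and the minority share is bounded away from 0 and 1. For the Duncan and Gini indices and $2\le K\le n^{1/3}$, the minimax error in estimating the identified interval is of order
$$\frac{n^{-1/(4\lfloor K/2\rfloor)}}{\sqrt{K\min(K,\ln n)}},$$
with constants free of $n$ and $K$. For the Theil index and fixed $K\ge4$, it is of order $n^{-1/(2K-4)}$. The same rates give the smallest worst-case excess length of uniformly valid confidence intervals. The main tool is a sharp Hölder bound on how the set of all distributions with $K$ given moments moves with these moments. Finally, for the Duncan index and $K\ge3$, we show that the bootstrap interval of D'Haultfœuille and Rathelot, with the bootstrap statistic centered in the bootstrap population, has asymptotic uniform coverage zero.

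JEL Classification: C13, C14, J71.

Keywords: segregation, partial identification, minimax rates, moment problem.

## 1 Introduction

Bounds on a partially identified parameter are useful only if the data can locate them. D'Haultfœuille & Rathelot (2013, 2017; hereafter DR) derived sharp bounds on segregation indices for small units, such as firms or classrooms. In their model, the minority count in a unit of size $K$ is binomial given an unobserved probability $p$. The data reveal $K$ moments of $p$, and the bounds are the extreme values of the index over all distributions with these moments. Since the moments are estimated at the root-$n$ rate, one may expect the same of the bounds.

DR prove this at a fixed distribution, under a rank condition. They also propose two confidence intervals. The first, based on the bootstrap, is valid pointwise, and they leave its uniform validity open. The second is uniformly valid but conservative, and its length is studied only by simulation. We ask how far these results can be improved. (References to DR's notation and numbering are to the 2013 version.)

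Our first contribution is the minimax rate for estimating the identified interval, when the minority share is bounded away from 0 and 1. For fixed $K$, it is $n^{-1/(4\lfloor K/2\rfloor)}$ for the Duncan and Gini indices. For the Theil index it is $n^{-1/(2K-4)}$ when $K\ge4$. With units of ten individuals, these rates are $n^{-1/20}$ and $n^{-1/16}$. The target is the identified interval itself, so the slow rates reflect sampling error alone. For the Duncan and Gini indices we also obtain the dependence on $K$, up to constants, for all $K\le n^{1/3}$.

The lower bounds adapt moment-matching arguments from the literature on mixtures (Heinrich & Kahn, 2018; Vinayak et al., 2019; Wu & Yang, 2020). The main difficulty is to show that nothing worse can happen. Existing moment comparison theorems either require a distribution with few atoms, or have an error term of order $1/K$ that remains when the moments agree. We instead compare the two *sets* of distributions attached to two arbitrary moment vectors, and find the sharp modulus of continuity. To our knowledge, this result is new.

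Our second contribution concerns inference. Any uniformly valid confidence interval must have expected length of at least the order above at some distribution where the index is point identified. The excess length of DR's conservative interval is of this order, so its rate cannot be improved. For the Duncan index and $K\ge3$, we also answer their question on the bootstrap interval, as defined in Section 3.2: its coverage tends to zero along a sequence of distributions.

Section two studies how the identified set depends on the distribution of the data. Section three turns to estimation and inference. Section four gives a numerical example, and Section five concludes. All proofs are in the appendix.

## 2 Stability of the identified set

### 2.1 The setting

Let $K\ge2$. The probability $p$ has an unknown distribution $F$ on $[0,1]$, and $X\mid p\sim B(K,p)$. Let $m(F)$ be the vector of the first $K$ moments of $F$, let $\mathcal M$ be the set of such vectors, and let $\mathcal P_m=\{F:m(F)=m\}$. The law of $X$ is a one-to-one affine function $P(m)=(P_0(m),\dots,P_K(m))$ of $m=m(F)$. We call $F$ *point identified* if $\mathcal P_{m(F)}=\{F\}$.

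Write $\mu=E(p)$ and let $p'$ be an independent copy of $p$. The Duncan, Gini and Theil indices are
$$D=\frac{E|p-\mu|}{2\mu(1-\mu)},\qquad G=\frac{E|p-p'|}{2\mu(1-\mu)},\qquad T=1-\frac{E\,h_T(p)}{h_T(\mu)}.$$
Here $h_T(x)$ is either $x\ln x$ or $x\ln x+(1-x)\ln(1-x)$; our results cover both. The indices lie in $[0,1]$, and we set them to 0 if $\mu\in\{0,1\}$.

For an index $\theta$, the identified interval is $\Theta(m)=\{\theta(F):F\in\mathcal P_m\}$. The distance $\rho$ between two intervals is the larger of the distances between their lower endpoints and between their upper endpoints. Laws of $X$ are compared by the Hellinger distance,
$$H^2(P,P')=\sum_{j=0}^K\Big(\sqrt{P_j}-\sqrt{P'_j}\Big)^2,$$
and we write $H(m,m')$ for $H(P(m),P(m'))$.

**Assumption 2.1** $\kappa\le\mu\le1-\kappa$, where $\kappa\in(0,1/2)$ is fixed.

Let $\mathcal D_\kappa$ be the set of distributions satisfying this assumption. The positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

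### 2.2 The Duncan and Gini indices

The Wasserstein distance $W_1(F,F')$ is the supremum of $\int h\,d(F'-F)$ over 1-Lipschitz functions $h$. Let
$$d=2\lfloor K/2\rfloor,\qquad \omega(\varepsilon)=\max_{1\le k\le d}\frac{\varepsilon^{1/k}}{\sqrt{Kk}}.$$
The ratio increases with $k$ up to $k=2\ln(1/\varepsilon)$ and decreases afterwards. In particular, $\omega(\varepsilon)=\varepsilon^{1/d}/\sqrt{Kd}$ when $\varepsilon\le e^{-K/2}$.

**Theorem 2.1** *Let $K\ge2$.*

*(i) Let $m,m'\in\mathcal M$ and $\varepsilon=H(m,m')$. For every $F'\in\mathcal P_{m'}$ there is $F\in\mathcal P_m$ such that*
$$W_1(F,F')\le C\,(\varepsilon+\omega(\varepsilon)).$$
*If $m$ satisfies Assumption 2.1, then $\rho(\Theta(m),\Theta(m'))\le C\kappa^{-1}(\varepsilon+\omega(\varepsilon))$ for $\theta\in\{D,G\}$.*

*(ii) For $\theta\in\{D,G\}$ and $\varepsilon\in(0,1]$, there are distributions $F_0,F_1$ on $[1/3,2/3]$ with mean $1/2$ such that $F_0$ is point identified,*
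$$H(m(F_0),m(F_1))\le\varepsilon\quad\text{and}\quad|\theta(F_1)-\theta(F_0)|\ge c\,\omega(\varepsilon).$$

Part (i) holds on the whole moment space, without any rank or uniqueness condition. Because it compares sets of distributions, it applies to the Gini index even though this index is nonlinear.

The proof goes through the dual problem. The upper bound on $\int g\,dF$ is the integral of a polynomial $q\ge g$ of degree at most $K$. If $g$ is analytic, $q$ can be chosen to meet $g$ at least $K+1$ times, counting multiplicities. The derivatives of $q$ are then controlled by those of $g$, wherever the contact points lie. We apply this to a smoothed Lipschitz function. When $K$ is odd, the constraint $q\ge g$ further limits the leading coefficient of $q$, which is why the exponent is $1/d$ rather than $1/K$.

### 2.3 The Theil index

The function $h_T$ is not Lipschitz, but it is singular only at the endpoints of $[0,1]$. This leads to a different exponent. Let $\psi(\varepsilon)=\varepsilon^{1/(K-2)}$ if $K\ge4$, and $\psi(\varepsilon)=\varepsilon\ln(4/\varepsilon)$ if $K=3$.

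**Theorem 2.2** *Let $K\ge3$ and $\theta=T$. The following holds with constants depending on $K$ and $\kappa$.*

*(i) If $m,m'\in\mathcal M$ and $m$ satisfies Assumption 2.1, then $\rho(\Theta(m),\Theta(m'))\le C\psi(H(m,m'))$.*

*(ii) For $\varepsilon\in(0,1]$, there are $F_0,F_1\in\mathcal D_\kappa$ such that $F_0$ is point identified, $H(m(F_0),m(F_1))\le\varepsilon$ and $|T(F_1)-T(F_0)|\ge c\,\psi(\varepsilon)$.*

In the pair of part (ii), one group of units has $p$ close to zero. A second group, with $p=3/4$, produces every value of $X$ and masks the rare minority members of the first.

### 2.4 Comparison with other approaches

The closest results to Theorem 2.1(i) are the moment comparison theorems of Wu & Yang (2020), which also use polynomial interpolation and majorization. They bound $W_1$ by a power of the moment differences when at least one of the two distributions has few atoms. Related inequalities underlie the rates of Heinrich & Kahn (2018) for finite mixtures. These results do not compare $\mathcal P_m$ and $\mathcal P_{m'}$ for two interior points of $\mathcal M$, which is the case where identification is partial.

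Tian et al. (2017) and Vinayak et al. (2019) estimate $F$ itself in the present model; see also Musco et al. (2024). The minimax $W_1$ error is of order $1/K$ for $K\lesssim\ln n$, and $1/\sqrt{K\ln n}$ for larger $K$ up to a power of $n$. In the second regime our rate agrees with theirs. In the first, their error is the identification error and does not vanish with $n$. What is new in our rate is the factor $n^{-1/(2d)}$, which matters when $K=o(\ln n)$.

Davezies et al. (2021) point out that moment bounds can fail to be differentiable on $\partial\mathcal M$. Voronin (2025) shows that values of linear programs with estimated coefficients cannot in general be estimated uniformly consistently. Here uniform consistency is possible, and the question is its rate.

Several of our tools are standard. Counting contact points comes from one-sided approximation (Bojanic & DeVore, 1966). Building moment-matching distributions from the best approximation of $|x|$ is due to Lepski et al. (1999) and Cai & Low (2011). Kania et al. (2025) combine this construction with Kravchuk polynomials in binomial mixtures. Our lower bounds require in addition that one of the two distributions be point identified.

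## 3 Estimation

### 3.1 Estimation of the bounds

We observe an i.i.d. sample $X_1,\dots,X_n$, with empirical distribution $\tilde P$. The minimax risk for the identified interval is
$$\mathcal R(n,K)=\inf_{\hat\Theta}\ \sup_{F\in\mathcal D_\kappa}E_F\,\rho\big(\hat\Theta,\Theta(m(F))\big).$$
Let $\hat m$ maximize the log-likelihood $\sum_j\tilde P_j\ln P_j(m)$ over $\mathcal M$.

**Theorem 3.1** *In each of the following cases, $c\,r\le\mathcal R(n,K)\le C\,r$, and $\Theta(\hat m)$ attains the upper bound.*

*(a) $\theta\in\{D,G\}$, $2\le K\le n^{1/3}$ and*
$$r=\frac{n^{-1/(2d)}}{\sqrt{K\min(K,\ln n)}}.$$
*The constants depend only on $\kappa$.*

*(b) $\theta=T$, $n\ge2$, and $r=n^{-1/(2K-4)}$ if $K\ge4$, $r=n^{-1/2}\ln n$ if $K=3$. The constants depend only on $\kappa$ and $K$.*

For fixed $K$, the rates are as follows.

| $K$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
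| Duncan, Gini | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/8}$ | $n^{-1/12}$ | $n^{-1/20}$ | $n^{-1/40}$ |
| Theil | $n^{-1/2}\ln n$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/16}$ | $n^{-1/36}$ |

Larger units give tighter bounds, but at first they make these bounds harder to estimate. In case (a), the largest risk over $K$ is of order $1/\ln n$. It is reached when $K$ is of order $\ln n$.

### 3.2 Inference on the segregation index and its identified set

Fix $\alpha\in(0,1/2)$. The *excess length* of an interval is the positive part of the difference between its length and that of $\Theta(m(F))$.

DR's conservative interval $\mathrm{CI}^2$ is the convex hull of the sets $\Theta(m)$, over those $m$ that Pearson's chi-square test accepts at level $\alpha$. Define $\mathrm{CI}^H$ in the same way from the region $H^2(P(m),\tilde P)\le K/(\alpha n)$. Both are projection intervals of the kind studied by Ignatiadis & Wager (2022).

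**Theorem 3.2** *Consider either case of Theorem 3.1, and let the constants also depend on $\alpha$.*

*(i) Suppose an interval covers $\theta(F)$ with probability at least $1-\alpha$ for all $F\in\mathcal D_\kappa$. Then its expected length is at least $c\,r$ at some point identified $F\in\mathcal D_\kappa$.*

*(ii) For all $F\in\mathcal D_\kappa$, $\mathrm{CI}^H$ contains $\Theta(m(F))$ with probability at least $1-\alpha$, and both $\mathrm{CI}^H$ and $\mathrm{CI}^2$ have expected excess length at most $C\,r$.*

Thus, in terms of worst-case rates, covering only the index is no easier than covering its whole identified interval.

DR's bootstrap interval $\mathrm{CI}^1$ starts with a pretest. Let $k_n\to\infty$ with $k_n/\sqrt n\to0$. Here $\hat m$ may be either the estimator above or DR's minimum distance estimator with a fixed weight matrix. If $\Theta(\hat m)$ has length at most $k_n/\sqrt n$, then $\mathrm{CI}^1$ is built as follows.

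1. Take a point $\hat m_b\in\partial\mathcal M$ closest to $\hat m$. The interval $\Theta(\hat m_b)$ is a single point $\theta_b$.
2. Draw a sample of size $n$ from $P(\hat m_b)$, compute its estimator $\hat m^*$, and let $\hat\theta^*$ be the midpoint of $\Theta(\hat m^*)$.
3. Center $\mathrm{CI}^1$ at the midpoint of $\Theta(\hat m)$. Its half-length is the conditional $1-\alpha$ quantile of $|\hat\theta^*-\theta_b|$.

We center the bootstrap statistic at $\theta_b$, the value of the index in the bootstrap population, as the delta method in DR's Lemma D.2 requires. The definition of $\mathrm{CI}^1$ when $\Theta(\hat m)$ is longer plays no role below.

**Theorem 3.3** *Let $\theta=D$ and fix $K\ge3$. For every sequence $k_n$ as above, there are distributions $F_n$ such that*
$$\Pr\nolimits_{F_n}\big(D(F_n)\in\mathrm{CI}^1\big)\to0.$$
*They have a common mean, and give mass bounded away from zero to a fixed compact subset of $(0,1)$.*

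The last property places the sequence in one of the classes $\mathcal F_{u,v}$ on which DR establish the uniform validity of $\mathrm{CI}^2$. The failure is a pretest effect, in the spirit of Leeb & Pötscher (2005). An identified interval can be short enough to be treated as a point and still be much longer than $n^{-1/2}$.

## 4 A numerical example

The lower bounds matter at realistic sample sizes. Let $K=10$ and $J\sim B(10,1/2)$. Let $F_0$ be the law of $J/10$ given that $J$ is odd, and $F_1$ its law given that $J$ is even. Since $F_0$ has five atoms, it is point identified. Direct computation gives
$$D(F_0)=7/32\simeq0.219,\qquad D(F_1)=35/128\simeq0.273.$$

The two conditional laws of $J-5$ share nine moments, and their tenth moments differ by $10!/512$. Moreover, $F_0$ puts mass $252/512$ at $1/2$. By expansion (A.1) below, the chi-square divergence between the two laws of $X$ is at most
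$$\frac{512}{252}\Big(\frac{10!}{512\cdot5^{10}}\Big)^2<1.08\times10^{-6}.$$

With $n=100{,}000$ units, Pinsker's inequality bounds the total variation distance between the two samples by $0.24$. Under $F_0$, any interval with 95% coverage at both distributions therefore contains both values with probability at least $0.66$. Its length then exceeds $0.054$, although the index is point identified and $n^{-1/2}\simeq0.003$.

## 5 Conclusion

In the cases covered by Theorem 3.1, root-$n$ estimation of the sharp bounds cannot be made uniform. Maximum likelihood and projection intervals already achieve the best uniform rates. Faster rates require restrictions on the distribution of $p$.

Our results are worst-case statements about the two bounds jointly, and we have not optimized the constants. Natural next steps are the rate for each bound separately, the dependence on $K$ for the Theil index, and units of unequal size.

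## A Proofs

Zeros are taken in $[0,1]$ and counted with multiplicity. We write $f[z_0,\dots,z_k]$ for a divided difference, with repeated nodes allowed. We use two elementary facts. First, $|f[z_0,\dots,z_k]|\le\|f^{(k)}\|_\infty/k!$. Second, if $f$ has at least $k$ zeros, then $\|f\|_\infty\le\|f^{(k)}\|_\infty/k!$ on $[0,1]$.

### Preliminary lemmas

The first lemma is classical.

**Lemma A.1** *We have $m(F)\in\partial\mathcal M$ if and only if some nonzero polynomial of degree at most $K$ is nonnegative on $[0,1]$ and vanishes on the support of $F$. In this case $F$ is point identified.*

**Proof:** such polynomials correspond to the supporting hyperplanes of $\mathcal M$ at $m(F)$. Every element of $\mathcal P_{m(F)}$ integrates the polynomial to zero, so it is supported on its at most $K$ roots. The weights then solve a nonsingular Vandermonde system. □

Let $E_x$ denote expectation under $X\sim B(K,x)$. For $0<x<1$, write $X=\sum_iY_i$ with independent Bernoulli variables $Y_i$, and put $Z_i=(Y_i-x)/\sqrt{x(1-x)}$. The elementary symmetric polynomials $e_0,\dots,e_K$ in the $Z_i$ are the Kravchuk polynomials. They form an orthogonal basis of the functions of $X$, with $E_xe_k^2=\binom Kk$. The likelihood ratio of $B(K,y)$ to $B(K,x)$ is
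$$\prod_{i=1}^K\Big(1+\frac{(y-x)Z_i}{\sqrt{x(1-x)}}\Big)=\sum_{k=0}^K\Big(\frac{y-x}{\sqrt{x(1-x)}}\Big)^ke_k.\tag{A.1}$$

Any polynomial $q$ of degree at most $K$ can be written $q(y)=E_yb(X)$ for a unique function $b$. By (A.1), $E_x[b\,e_k]=(x(1-x))^{k/2}q^{(k)}(x)/k!$. Parseval's identity gives
$$\|q\|_x^2:=E_xb(X)^2=\sum_{k=0}^Kw_k^2\,(x(1-x))^k\,q^{(k)}(x)^2,\qquad w_k^2=\frac{(K-k)!}{K!\,k!}.\tag{A.2}$$
This extends to $x\in\{0,1\}$ by continuity. Since $k!\ge(k/e)^k$ and $K!/(K-k)!\ge(K!)^{k/K}\ge(K/e)^k$, we have
$$w_k\le\Big(\frac e{\sqrt{Kk}}\Big)^k\quad(k\ge1),\qquad\frac{w_k}{(K-k)!}=\frac1{K!}\binom Kk^{1/2}.\tag{A.3}$$

For continuous $g$, let $V_g(m)=\max_{F\in\mathcal P_m}\int g\,dF$.

**Lemma A.2** *Let $g$ be analytic on a neighborhood of $[0,1]$, let $m$ be interior to $\mathcal M$, and let $F^*$ attain $V_g(m)$. There is a polynomial $q$ of degree at most $K$ such that $R=q-g$ is nonnegative on $[0,1]$, vanishes on the support of $F^*$, and has at least $K+1$ zeros. Moreover, for $m'\in\mathcal M$ and $\varepsilon=H(m,m')$,*
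$$V_g(m')-V_g(m)\le2\varepsilon\sup_{x\in[0,1]}\|q\|_x,\tag{A.4}$$
$$V_g(m')-V_g(m)\le2\varepsilon\sup_{x:R(x)=0}\|q\|_x+\varepsilon^2\sqrt{K+1}\sup_{x\in[0,1]}\|q\|_x.\tag{A.5}$$

**Proof:** the function $V_g$ is concave, so its affine majorants that are exact at the interior point $m$ form a nonempty compact convex set. An affine function $m(F)\mapsto\int q\,dF$ majorizes $V_g$ if and only if $q\ge g$ on $[0,1]$. Hence the set
$$\mathcal Q=\Big\{q:\deg q\le K,\ q\ge g,\ \int q\,dF^*=V_g(m)\Big\}$$
is nonempty, compact and convex. Let $q$ be an extreme point. Then $R\ge0$ and $\int R\,dF^*=0$.

Suppose $R$ has at most $K$ zeros, and let $\Pi$ be the monic polynomial with exactly these zeros. The ratio $\Pi/R$ extends continuously to $[0,1]$, so $\delta|\Pi|\le R$ for some $\delta>0$. Then $q\pm\delta\Pi\in\mathcal Q$, contradicting extremality.

Now put $P=P(m)$, $P'=P(m')$ and $\Delta_j=\sqrt{P'_j}-\sqrt{P_j}$. Because $q\in\mathcal Q$,
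$$V_g(m')-V_g(m)\le\sum_jb(j)(P'_j-P_j).$$
We have $\sum_jb(j)^2P_j=\int\|q\|_x^2\,dF^*(x)$, and similarly for $P'$ with any element of $\mathcal P_{m'}$. Writing $P'_j-P_j=\Delta_j(\sqrt{P_j}+\sqrt{P'_j})$ and applying the Cauchy–Schwarz inequality gives (A.4).

For (A.5), write instead $P'_j-P_j=2\Delta_j\sqrt{P_j}+\Delta_j^2$. Since $j$ is a mode of $B(K,j/K)$, it has probability at least $1/(K+1)$. Therefore $b(j)^2\le(K+1)\|q\|_{j/K}^2$, and (A.5) follows. □

It will be enough to bound $V_h(m')-V_h(m)$ for interior $m$. Indeed, let $m^\circ$ be the moment vector of the uniform distribution, and $m_t=(1-t)m+tm^\circ$. This point is interior for $0<t\le 1$, and $\limsup_{t\downarrow0}V_h(m_t)\le V_h(m)$ by weak compactness. Any bound that is continuous in $H(m,m')$ thus extends to the boundary.

### Proof of Theorem 2.1(i)

We may assume $\varepsilon>0$. We first show that for every 1-Lipschitz $h$,
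$$V_h(m')-V_h(m)\le C(\varepsilon+\omega(\varepsilon)).\tag{A.6}$$

**Smoothing.** Extend $h$ to $\mathbb R$ by constants. Let $\phi$ be the probability density proportional to $x^{-4}\sin^4(x/4)$. It has a finite first absolute moment and exponential type 1. Bernstein's inequality states that $\|f'\|_{L^1}\le\|f\|_{L^1}$ for integrable entire functions of exponential type 1, so $\|\phi^{(k)}\|_{L^1}\le1$ for all $k$.

For $\lambda>0$, let $g$ be the convolution of $h$ with $\lambda\phi(\lambda\,\cdot)$. Then
$$\|g-h\|_\infty\le C/\lambda,\qquad\|g^{(k)}\|_\infty\le\lambda^{k-1}\quad(k\ge1).$$
In particular $g$ is entire. Adding a constant to $h$, we may assume $g(0)=0$, so that $|g|\le1$ on $[0,1]$. Take $m$ interior, take $q$ and $R$ from Lemma A.2, and let $a$ be the constant $q^{(K)}$.

**A bound for all $K$.** By Rolle's theorem, $R^{(k)}$ has at least $K+1-k$ zeros. For $k=K$ this gives $|a|\le\lambda^{K-1}$. Hence $\|R^{(k)}\|_\infty\le2\lambda^{K-1}/(K-k)!$ for $0\le k\le K$. Inserting $q=g+R$ in (A.2) and using (A.3), we get for all $x\in[0,1]$
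$$\|q\|_x\le1+\Big(\sum_{k=1}^K4^{-k}w_k^2\lambda^{2k-2}\Big)^{1/2}+\frac{2\lambda^{K-1}}{K!}\Big(\frac54\Big)^{K/2}.\tag{A.7}$$

Let $\bar\omega=\max_{1\le k\le K}\varepsilon^{1/k}/\sqrt{Kk}$ and choose $\lambda=1/(4\bar\omega)$. Then $(\lambda/\sqrt{Kk})^k\le4^{-k}/\varepsilon$ for $1\le k\le K$, so
$$\|q\|_x\le1+\frac1{\lambda\varepsilon}\Big[\Big(\sum_{k\ge1}(e/8)^{2k}\Big)^{1/2}+2\Big(\frac{e\sqrt5}8\Big)^K\Big]\le1+\frac3{\lambda\varepsilon}.$$
By (A.4),
$$V_h(m')-V_h(m)\le C/\lambda+2\varepsilon+6/\lambda\le C(\varepsilon+\bar\omega).\tag{A.8}$$
This is (A.6) when $K$ is even.

**Odd $K$.** Consider now $\lambda=K\tau$ with $\tau\ge1$. We claim that every zero $x\in(0,1)$ of $R$ satisfies
$$|a|\,x(1-x)\le2K\lambda^{K-2}.\tag{A.9}$$
Choose zeros $z_1,\dots,z_K$ of $R$, respecting multiplicities, with $z_K=x$. If $R(0)=0$, leave one copy of the zero at 0 unused. This is possible since there are at least $K+1$ zeros.

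If $R(0)=0$, then $R[0,z_1,\dots,z_K]=0$. Otherwise this divided difference equals $R(0)/\prod_i(-z_i)$, which is negative because $K$ is odd. In both cases,
$$\frac a{K!}\le g[0,z_1,\dots,z_K]=\frac{g[z_1,\dots,z_K]-g[0,z_1,\dots,z_{K-1}]}x\le\frac{2\lambda^{K-2}}{(K-1)!\,x}.$$
The same argument at the endpoint 1 gives a nonnegative divided difference of $R$, and hence $a\ge-2K\lambda^{K-2}/(1-x)$. This proves (A.9).

Since $R^{(K-1)}$ has a zero, $\|R^{(K-1)}\|_\infty\le|a|+2\lambda^{K-2}$. Therefore
$$\|R^{(k)}\|_\infty\le\frac{|a|+2\lambda^{K-2}}{(K-1-k)!}\qquad(k\le K-1).$$
At a zero $x\in(0,1)$ of the nonnegative function $R$, we have $R(x)=R'(x)=0$. For $k\ge2$ we have $(x(1-x))^{k/2}\le x(1-x)$. So (A.2) and (A.9) give
$$\|q\|_x\le1+\sum_{k=1}^{K-1}w_k\lambda^{k-1}+4K^2\lambda^{K-2}\sum_{k=2}^K\frac{w_k}{(K-k)!}.\tag{A.10}$$
At a zero $x\in\{0,1\}$, simply $\|q\|_x=|g(x)|\le1$.

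By (A.3) and $(K/k)^k\le e^K$, we have $w_k\lambda^{k-1}\le e^{2K}\tau^{k-1}$. Also $\lambda^j/K!\le e^K\tau^j$ for $j\le K$. Thus the right side of (A.10) is at most $C^K\tau^{K-2}$, and that of (A.7) is at most $C^K\tau^{K-1}$. By (A.5), for an absolute constant $C_1$,
$$V_h(m')-V_h(m)\le\frac C{K\tau}+C_1^K\big(\varepsilon\tau^{K-2}+\varepsilon^2\tau^{K-1}\big).$$

Fix an absolute constant $A\ge1$ such that $2KC_1^K\le A^{K-1}$ for all $K\ge3$. Set $\tau=\varepsilon^{-1/d}/A$, where $d=K-1$.

- If $\tau\ge1$, then $\varepsilon\tau\le\varepsilon\tau^{K-1}=A^{1-K}\le1$. The last display is at most $(C+1)/(K\tau)\le(C+1)A\,\omega(\varepsilon)$.
- If $\tau<1$, then $\omega(\varepsilon)\ge1/(AK)$. Since $\varepsilon\le\sqrt2$, we get $\bar\omega\le\sqrt2A\,\omega(\varepsilon)$, and (A.8) suffices.

This proves (A.6) for all $K$.

**Conclusion.** The set $\mathcal P_m$ is convex and weakly compact. The 1-Lipschitz functions vanishing at 0 form a convex compact set in the uniform norm. For $F'\in\mathcal P_{m'}$, the minimax theorem gives
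$$\min_{F\in\mathcal P_m}W_1(F,F')=\sup_h\Big[\int h\,dF'-V_h(m)\Big]\le\sup_h\,[V_h(m')-V_h(m)].$$
The first claim follows from (A.6).

Finally, write $\theta\in\{D,G\}$ as $N/M$, with $M=2\mu(1-\mu)$. Both $N$ and $M$ are 2-Lipschitz for $W_1$, and $M\ge\kappa$ on $\mathcal D_\kappa$. For $F\in\mathcal D_\kappa$ and any $F'$,
$$\theta(F)-\theta(F')=\frac{N(F)-N(F')-\theta(F')\,[M(F)-M(F')]}{M(F)}.\tag{A.11}$$
Hence $|\theta(F)-\theta(F')|\le4W_1(F,F')/\kappa$. Applying the first claim in both directions gives the second. □

### Proof of Theorem 2.1(ii)

For odd $k<d$, the $k$-th term in the definition of $\omega(\varepsilon)$ is at most $\sqrt2$ times the next one. So it suffices to obtain a separation $c\,\varepsilon^{1/k}/\sqrt{Kk}$ for each even $k=2L\le K$.

**Two distributions on $[-1,1]$.** Bernstein (1914) showed that every polynomial of degree at most $k$ differs from $|z|$ by at least $c/k$ somewhere on $[-1,1]$. Let $s$ be the best uniform approximation of $\sqrt u$ on $[0,1]$ by polynomials of degree at most $L-1$. Its error $\mathcal E$ is thus at least $c/k$.

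By Chebyshev's theorem, $\sqrt u-s(u)$ alternates between $\pm\mathcal E$ at points $u_0<\dots<u_L$. Its $L$-th derivative does not vanish on $(0,1)$, so it has at most $L-1$ critical points there. Hence $u_0=0$ and $u_L=1$. The points $\pm\sqrt{u_j}$ form a symmetric set $z_0<\dots<z_k$, on which $|z|-s(z^2)$ alternates between $\pm\mathcal E$.

The weights $\gamma_j=1/\prod_{i\ne j}(z_j-z_i)$ alternate in sign and annihilate polynomials of degree less than $k$. Let $\nu_0$ and $\nu_1$ be the probability distributions with masses proportional to $|\gamma_j|$ at the $z_j$, for odd and even $j$ respectively. They are symmetric and share $k-1$ moments. Moreover, $\nu_0$ has $L$ atoms, and
$$\Big|\int|z|\,d(\nu_1-\nu_0)\Big|=2\mathcal E\ge c/k.$$

**The Gini index.** Let $\Delta$ be the difference between the cdfs of $\nu_1$ and $\nu_0$. Integrating by parts, $\Delta$ is orthogonal in $L^2[-1,1]$ to polynomials of degree at most $k-2$, and $|\int\mathrm{sgn}(z)\Delta(z)\,dz|=2\mathcal E$.

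Truncate the Fourier series
$$\mathrm{sgn}(\cos\varphi)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\cos((2j+1)\varphi)$$
at frequency $k-2$. This gives a polynomial in $z=\cos\varphi$ within $C/\sqrt k$ of $\mathrm{sgn}$ in $L^2[-1,1]$. By the Cauchy–Schwarz inequality, $\|\Delta\|_2^2\ge c/k$.

Let $\nu_t=(1-t)\nu_0+t\nu_1$ and $\Gamma(t)=\iint|z-z'|\,d\nu_t\,d\nu_t$. In terms of the cdf $\Phi_t$ of $\nu_t$, we have $\Gamma(t)=2\int\Phi_t(1-\Phi_t)$. This is quadratic in $t$, with leading coefficient $-2\|\Delta\|_2^2$. Thus
$$2[\Gamma(1/2)-\Gamma(0)]-[\Gamma(1)-\Gamma(0)]=\|\Delta\|_2^2.$$
It follows that $|\Gamma(t)-\Gamma(0)|\ge c/k$ for some $t\in\{1/2,1\}$. For the Gini index, replace $\nu_1$ by this $\nu_t$. It is still symmetric and shares $k-1$ moments with $\nu_0$.

**Rescaling.** Let $\sigma=\frac13\sqrt{k/K}\,\varepsilon^{1/k}\le\frac13$, and let $F_i$ be the law of $(1+\sigma Z)/2$ with $Z\sim\nu_i$. Then $D=\sigma E|Z|$ and $G=\sigma E|Z-Z'|$, so the indices differ by at least $c\,\sigma/k$, as required. Since $F_0$ has $L\le K/2$ atoms, it is point identified by Lemma A.1.

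Let $f_i$ be the likelihood ratio of $P(m(F_i))$ to $B(K,1/2)$. By (A.1),
$$f_i=\int(1+\sigma z)^X(1-\sigma z)^{K-X}d\nu_i(z)=\sum_{j=0}^K\sigma^je_j\int z^j\,d\nu_i.$$
Pairing $z$ with $-z$ and comparing arithmetic and geometric means gives $f_0\ge(1-\sigma^2)^{K/2}\ge e^{-K\sigma^2}$. The moments of $\nu_0$ and $\nu_1$ differ by at most 1, so
$$H^2\le E_{1/2}\frac{(f_1-f_0)^2}{f_0}\le e^{K\sigma^2}\sum_{j\ge k}\binom Kj\sigma^{2j}\le e^{2K\sigma^2}\frac{(K\sigma^2)^k}{k!}\le\Big(\frac{e^{11/9}}9\Big)^k\varepsilon^2\le\varepsilon^2.\qquad□$$

### Proof of Theorem 2.2

Constants depend on $K$ and $\kappa$.

**Part (i).** Let $\varepsilon=H(m,m')>0$. The two means differ by at most the total variation distance between $P(m)$ and $P(m')$, hence by at most $\varepsilon$. If $\varepsilon>\kappa/2$, the claim is trivial. Otherwise both means lie in $[\kappa/2,1-\kappa/2]$, where $h_T$ is Lipschitz and bounded away from zero. It therefore suffices to show that
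$$V_{\pm h_T}(m')-V_{\pm h_T}(m)\le C\psi(\varepsilon)$$
for interior $m$ with mean in this range and $\varepsilon<1$.

Let $\eta=\varepsilon^{1/(K-2)}/2$. Set $B=\eta^{3-K}$ if $K\ge4$, and $B=\ln(1/\eta)$ if $K=3$. The function $g_0(x)=x\ln(x+\eta)$ is within $\eta$ of $x\ln x$. Let $g$ be $g_0(x)$ or $g_0(x)+g_0(1-x)$, according to the choice of $h_T$, and apply Lemma A.2 to $\pm g$.

Since $g$ is not a polynomial, $R$ has finitely many zeros. List them with multiplicity, and select $z_0\le\dots\le z_K$ so as to include the first two and the last two. Then $\pm q$ is the Hermite interpolant of $g$ at these nodes.

Put $t=z_{K-1}$. Every zero of $R$ lies in $[0,t]\cup\{z_K\}$. Since $F^*$ is supported on the zeros, $z_K\ge\kappa/2$. If $z_K>t$, then $z_K$ is a simple zero of a nonnegative function, so $z_K=1$.

Write the interpolant of $g_0$ in Newton's form:
$$q_0=g_0(z_K)+\sum_{k=0}^{K-1}a_k\Pi_k,\qquad a_k=g_0[z_K,z_0,\dots,z_k],\qquad\Pi_k(y)=(y-z_K)\prod_{i<k}(y-z_i).$$
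We have $|g_0(z_K)|\le C$ and $|a_0|\le\|g_0'\|_\infty\le CB$. The identity
$$g_0(x)=x\ln(1+\eta)+\int_\eta^\infty\Big(\frac x{1+s}-1+\frac s{x+s}\Big)ds$$
gives, for $k\ge1$,
$$|a_k|=\int_\eta^\infty\frac{s\,ds}{(z_K+s)\prod_{i=0}^k(z_i+s)}.$$
For $1\le k\le K-2$, this is at most $\int_\eta^\infty s^{-k}(\kappa/2+s)^{-1}ds\le CB$. For $k=K-1$, the additional factor $t+s$ gives $|a_{K-1}|\le CB/(t+\eta)$.

All the norms $\|\Pi_k\|_x$ are bounded by $C$. Moreover, $\Pi_{K-1}$ has at least $K-1\ge2$ roots in $[0,t]$, so it and its derivative are bounded by $Ct$ there. By (A.2), $\|\Pi_{K-1}\|_x\le Ct$ for $x\le t$. If $z_K>t$, then $\|\Pi_{K-1}\|_{z_K}=|\Pi_{K-1}(1)|=0$. Consequently,
$$\sup_{x:R(x)=0}\|q_0\|_x\le CB,\qquad\sup_{x\in[0,1]}\|q_0\|_x\le CB/\eta.$$
The interpolant of $g_0(1-x)$ obeys the same bounds by reflection, using the first two zeros. Since $\eta\ge\varepsilon/2$, (A.5) gives
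$$V_{\pm h_T}(m')-V_{\pm h_T}(m)\le C(\eta+\varepsilon B+\varepsilon^2B/\eta)\le C\psi(\varepsilon).$$

**Part (ii).** Let $N=K-2$, $J\sim B(N,1/2)$, and let $\eta>0$ be small. Let $\nu_0$ and $\nu_1$ be the laws of $\eta J$ given that $N-J$ is odd and even, respectively. Then
$$\int f\,d(\nu_1-\nu_0)=2^{1-N}\Delta_\eta^Nf(0),$$
where $\Delta_\eta^N$ is the $N$-th forward difference with step $\eta$. Put $F_i=\frac13\nu_i+\frac23\delta_{3/4}$. The means are $1/2+O(\eta)$.

The atoms of $\nu_0$ are the roots of a nonnegative polynomial of degree $N$ on $[0,1]$: take a double root at each positive atom, and a simple root at 0 if $N$ is odd. Multiplying by $(y-3/4)^2$ shows that $F_0$ is point identified.

Because of the atom at $3/4$, all probabilities $P_j(m(F_i))$ are bounded below. They differ by $O(\eta^N)$ between $i=0$ and $i=1$, so $H\le C\eta^N$.

If $N\ge2$, the means are equal. For $f(x)=x\ln x$ we have $\Delta_\eta^Nf(0)=\eta\,\Delta_1^Nf(0)$, which is nonzero since $f^{(N)}$ has constant sign on $(0,\infty)$. The term $(1-x)\ln(1-x)$ contributes $O(\eta^2)$. Thus the indices differ by at least $c\eta$.

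If $N=1$, then $\Delta_\eta f(0)=\eta\ln\eta$, and all other contributions, including the change in mean, are $O(\eta)$. Thus the indices differ by at least $c\eta\ln(1/\eta)$.

In both cases, take $\eta$ to be a sufficiently small multiple of $\varepsilon^{1/N}$. □

### Proof of Theorem 3.1

Let $\Omega=\omega$ in case (a) and $\Omega=\psi$ in case (b), extending $\psi$ by a constant beyond $\sqrt2$. In both cases $\Omega$ is nondecreasing and
$$\Omega(s\varepsilon)\le\max(1,s)\,\Omega(\varepsilon)\qquad(s>0).\tag{A.12}$$
Put $\varepsilon_n=\sqrt{K/n}$. We first check that
$$\Omega(n^{-1/2})\ge c\,r,\qquad\varepsilon_n+\Omega(\varepsilon_n)\le C\,r.\tag{A.13}$$

This is immediate in case (b). In case (a), the first inequality follows by taking $k=\min(d,\lceil\ln n\rceil)$ in the definition of $\omega$. For the second, $K\le n^{1/3}$ implies $\varepsilon_n\le n^{-1/3}\le1/K$. The term $k=2$ then shows that $\varepsilon_n\le\sqrt2\,\omega(\varepsilon_n)$. It remains to bound $\omega(\varepsilon_n)$.

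- If $d\le\frac23\ln n$, the maximum is at $k=d$, so $\omega(\varepsilon_n)=K^{1/(2d)}n^{-1/(2d)}/\sqrt{Kd}\le C\,r$.
- Otherwise $r\ge e^{-3/4}/\sqrt{K\ln n}$, while maximizing over real $k$ gives $\omega(\varepsilon_n)\le(2eK\ln(1/\varepsilon_n))^{-1/2}\le C\,r$.

**Upper bound.** Let $m_0=m(F)$ and $S=\sum_j(\tilde P_j-P_j(m_0))^2/P_j(m_0)$, the sum being over cells of positive probability. Then $E(S)\le K/n$.

The squared Hellinger distance is at most the Kullback–Leibler divergence, which is at most the chi-square divergence. Since $\hat m$ minimizes $\mathrm{KL}(\tilde P\,\|\,P(m))$, both $H^2(\tilde P,P(m_0))$ and $H^2(\tilde P,P(\hat m))$ are at most $S$. Hence
$$E\,H(\hat m,m_0)\le2\varepsilon_n.\tag{A.14}$$
By (A.12), $E\,\Omega(H(\hat m,m_0))\le3\,\Omega(\varepsilon_n)$. Theorems 2.1(i) and 2.2(i), with (A.13), give the bound.

**Lower bound.** For $\delta\in(0,1)$, take $F_0,F_1$ from Theorem 2.1(ii) or 2.2(ii) with $\varepsilon=\delta/\sqrt n$. The squared Hellinger distance is subadditive over products, so the laws of the two samples are within $\delta$ in total variation. By (A.12) and (A.13),
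$$|\theta(F_1)-\theta(F_0)|\ge c\,\delta\,r.\tag{A.15}$$
The identified interval is $\{\theta(F_0)\}$ under $F_0$, and it contains $\theta(F_1)$ under $F_1$. The two intervals are thus at $\rho$-distance at least $c\,\delta r$. By the triangle inequality, the risks of any estimator at $F_0$ and $F_1$ sum to at least $(1-\delta)\,c\,\delta r$. Take $\delta=1/2$. □

### Proof of Theorem 3.2

For (i), use the pair in (A.15) with $\delta=1/2-\alpha$. Under $F_0$, the interval contains both $\theta(F_0)$ and $\theta(F_1)$ with probability at least $1-2\alpha-\delta=\delta$. Its expected length is thus at least $c\,\delta^2r$.

For (ii), coverage follows from $H^2(\tilde P,P(m_0))\le S$ and Markov's inequality. Every $m$ in the region defining $\mathrm{CI}^H$ satisfies $H(m,m_0)\le\varepsilon_n/\sqrt\alpha+\sqrt S$. The excess length is at most twice the supremum of $\rho(\Theta(m),\Theta(m_0))$ over this region, and is zero if the region is empty. We conclude as in the upper bound of Theorem 3.1.

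Finally, Pearson's statistic at $m$ is at least $nH^2(\tilde P,P(m))$. Its critical value, the $1-\alpha$ quantile of a $\chi^2_K$ distribution, is at most $K/\alpha$. Hence $\mathrm{CI}^2\subset\mathrm{CI}^H$. □

### Proof of Theorem 3.3

Constants may now depend on anything except $n$. Both estimators satisfy
$$\sup_FE_F\|\hat m-m(F)\|\le C/\sqrt n.\tag{A.16}$$
This follows from (A.14) for maximum likelihood, and from the nonexpansiveness of projections for minimum distance.

Let $L=\lfloor K/2\rfloor$. Call $F$ *regular* if its support consists of $L$ points of $(0,1)$, together with 0 when $K$ is odd, and does not contain the mean of $F$. Such distributions exist because $K\ge3$. Let $\Pi_F\ge0$ be the monic polynomial of degree $K$ with a double root at each atom in $(0,1)$, and a simple root at 0 when $K$ is odd.

Fix a regular $F_0$, with mean $\mu_0$ and moment vector $m_0$. By Lemma A.1, $m_0\in\partial\mathcal M$ and $F_0$ is point identified.

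**A local Lipschitz bound.** We claim that whenever $m(F)\in\partial\mathcal M$ is close enough to $m_0$,
$$|D(F')-D(F)|\le C\,\|m(F')-m(F)\|\quad\text{for all }F'.\tag{A.17}$$

Since $\mathcal P_{m_0}=\{F_0\}$, compactness shows that $F$ is weakly close to $F_0$. So $F$ has a support point near each atom of $F_0$. The polynomial of Lemma A.1 has at least a double root at each support point in $(0,1)$, and at most $K$ roots in all. Thus $F$ has no other support points, and when $K$ is odd, the one near 0 is 0 itself. Hence $F$ is regular, and its atoms stay away from each other and from its mean $\mu$.

Hermite interpolation at the roots of $\Pi_F$ therefore gives
$$|y-\mu|=s_F(y)+c_F(y)\Pi_F(y),$$
where $s_F$ is a polynomial of degree less than $K$. The function $c_F$ and the coefficients of $s_F$ are bounded uniformly over such $F$. Since $\Pi_F\ge0$ and $\int\Pi_F\,dF=0$,
$$\Big|\int|y-\mu|\,d(F'-F)\Big|\le\Big|\int s_F\,d(F'-F)\Big|+C\int\Pi_F\,d(F'-F)\le C\,\|m(F')-m(F)\|.$$
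Replacing $\mu$ by the mean of $F'$ changes $\int|y-\mu|\,dF'$ by at most the difference of the means. Then (A.11) yields (A.17).

**The sequence.** Let $U_0$ have mean $\mu_0$ and a density bounded away from zero on $[0,1]$. Let $f$ be the residual of the $L^2[0,1]$ projection of $|y-\mu_0|$ on polynomials of degree at most $K$. For a small $\gamma>0$ and $s\in[0,1]$, obtain $U_s$ by adding $s\gamma f$ to the density of $U_0$. For large $n$, define
$$t_n=\sqrt{k_n/n},\qquad F_{n,s}=(1-t_n)F_0+t_nU_s.$$
These distributions have mean $\mu_0$, and give mass bounded away from zero to the atoms of $F_0$ in $(0,1)$. The law of the data does not depend on $s$. On the other hand,
$$D(F_{n,s})=D(F_{n,0})+c\,s\,t_n,\qquad c>0.$$

By (A.16), $\|\hat m-m_0\|=O_P(t_n)$. By (A.17) at $F_0$, the length of $\Theta(\hat m)$ is $O_P(t_n)=o_P(k_n/\sqrt n)$. So the pretest selects the construction of Section 3.2 with probability tending to one.

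Moreover, $\|\hat m_b-m_0\|\le2\|\hat m-m_0\|$. With probability tending to one, (A.17) thus applies at $\hat m_b$ and gives $|\hat\theta^*-\theta_b|\le C\|\hat m^*-\hat m_b\|$. By (A.16) and Markov's inequality, $\mathrm{CI}^1$ then has length at most $C/\sqrt n$. Fubini's theorem gives
$$\int_0^1\Pr\big(D(F_{n,s})\in\mathrm{CI}^1\big)\,ds\le o(1)+\frac C{t_n\sqrt n}=o(1)+\frac C{\sqrt{k_n}}\to0.$$
Choose $s_n$ at which the integrand does not exceed its average, and set $F_n=F_{n,s_n}$. □
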